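# A SHORT PROOF OF THE CONVERGENCE RATES OF THE HIGHER ORDER POWER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order power method (HOPM) is the standard iteration for rank one approximation of a real tensor. Hu and Li proved that it converges at an explicit sublinear rate for every tensor, and R-linearly for almost all tensors and for all orthogonally decomposable tensors of order at least three. We give a short proof of these results, organized around a single unconstrained polynomial. The effective Łojasiewicz inequality, which the original proof quotes, is proved here from the characteristic polynomial of one matrix, and the resulting sublinear rate is sharper. Beyond calculus and linear algebra, we use only the curve selection lemma and Sard's theorem.

2020 *Mathematics Subject Classification.* 15A18; 15A69; 90C26.

*Key words and phrases.* Tensor, higher order power method, Łojasiewicz's inequality, convergence rate, nondegenerate singular vector tuple.

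## 1. Introduction

Approximating a tensor by a tensor of rank one is a basic problem of multilinear algebra. For $\mathcal A\in\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$, it amounts to maximizing the multilinear form of $\mathcal A$ over a product of unit spheres. The higher order power method of De Lathauwer, De Moor and Vandewalle [4] maximizes over one sphere at a time.

Wang and Chu [17] proved that the iterates converge for generic tensors, and Uschmajew [15] proved this for all tensors by means of Łojasiewicz's inequality. Espig and Khachatryan [5] showed that superlinear, linear and sublinear convergence all occur. The general theorem on rates is due to Hu and Li [9]. With $N=n_1+\cdots+n_d$ and $p=d(3d-3)^N$, they obtained the rate $O(k^{-p/(p-2)})$ for the objective values and $O(k^{-1/(p-2)})$ for the iterates. They also proved R-linear convergence to nondegenerate limits, and verified nondegeneracy for almost all tensors and for orthogonally decomposable tensors. Their results have been extended to eigenvectors [8] and to approximation with orthogonality constraints [10, 18].

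The proof in [9] takes convergence from [15] and the exponent from the effective Łojasiewicz inequality of D'Acunto and Kurdyka [3]. Its linear part uses the Morse lemma, the manifold of unit rank one tensors, and a classification of the singular vectors of orthogonally decomposable tensors followed by a long block elimination. How much of this is needed? We show that none of it is. The contributions of this article are as follows.

(1) With $D=(2d-2)^N$, we prove convergence together with the rates $O(k^{-1-1/D})$ and $O(k^{-1/(2D)})$, which imply those of [9] (Theorem 3.2). The main step is a short proof of an effective Łojasiewicz inequality (Proposition 2.3).

(2) We deduce R-linear convergence to a nondegenerate limit from Taylor's formula (Theorem 4.2), and generic nondegeneracy directly from Sard's theorem (Theorem 5.1).

(3) For orthogonally decomposable tensors, we read off nondegeneracy from the eigenvalues $2$ and $2-d$ of one $d\times d$ matrix (Proposition 6.1).

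Section 2 introduces the polynomial used throughout and proves the gradient inequality. Section 3 treats the sublinear rate and Section 4 the linear rate. Sections 5 and 6 deal with generic and orthogonally decomposable tensors, respectively.

## 2. Preliminaries

Throughout, $d\ge3$ and $n_1,\dots,n_d\ge2$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the tensor and the starting point.

### 2.1. Notation and tools

We write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_d)\in\mathbb R^N$ with $\mathbf x_i\in\mathbb R^{n_i}$, and use Euclidean norms and inner products. Put
$$\mathbb S=\{\mathbf x:\|\mathbf x_1\|=\cdots=\|\mathbf x_d\|=1\},\qquad \tau(\mathbf x)=\mathbf x_1\otimes\cdots\otimes\mathbf x_d,\qquad G(\mathbf x)=\langle\mathcal A,\tau(\mathbf x)\rangle .$$
The gradient $\nabla_iG$ with respect to $\mathbf x_i$ does not depend on $\mathbf x_i$, and
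$$\langle\nabla_iG(\mathbf x),\mathbf x_i\rangle=G(\mathbf x).\tag{1}$$
For a polynomial $f$, let $Z(f)=\{\mathbf x:f(\mathbf x)=0,\ \nabla f(\mathbf x)=\mathbf 0\}$.

We quote two textbook results.

**Curve selection** [12, Lemma 3.1]. If $U\subseteq\mathbb R^N$ is defined by finitely many strict polynomial inequalities and $\mathbf z\in\overline U$, then there is a real analytic curve $\gamma:[0,\delta)\to\mathbb R^N$ with $\gamma(0)=\mathbf z$ and $\gamma(s)\in U$ for $s>0$.

**Sard's theorem** [6]. The critical values of a smooth map between manifolds form a set of measure zero.

### 2.2. Singular vectors

**Definition 2.1.** *A singular vector tuple of $\mathcal A$ is a critical point $\mathbf x$ of $G|_{\mathbb S}$, and $G(\mathbf x)$ is its singular value. The tuple is nondegenerate if the Hessian of $G|_{\mathbb S}$ is nonsingular on the tangent space at $\mathbf x$.*

By Lagrange multipliers and (1), a point $\mathbf x\in\mathbb S$ is a singular vector tuple with singular value $\sigma$ exactly when $\nabla G(\mathbf x)=\sigma\mathbf x$. We work with the polynomial
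$$f_\sigma(\mathbf x)=\sigma-G(\mathbf x)+\frac\sigma2\big(\|\mathbf x\|^2-d\big).$$
Up to an additive constant, this is the Lagrangian of [9] with its multiplier held fixed. It satisfies
$$\nabla f_\sigma(\mathbf x)=\sigma\mathbf x-\nabla G(\mathbf x),\qquad f_\sigma=\sigma-G\ \text{ on }\mathbb S.\tag{2}$$
At a critical point of $f_\sigma$, (1) gives $\sigma\|\mathbf x\|^2=d\,G(\mathbf x)$, and so $f_\sigma(\mathbf x)=\sigma(\frac12-\frac1d)(\|\mathbf x\|^2-d)$. Since $d\ge3$, it follows that
$$Z(f_\sigma)\text{ is compact whenever }\sigma\ne0.\tag{3}$$

### 2.3. Łojasiewicz's inequality

We start from a qualitative fact with no exponent in it. It is a weak form of an inequality of Bochnak and Łojasiewicz [1], and the proof is the usual one (cf. [16, Lemma 2.2.8]).

**Lemma 2.2.** *For every real polynomial $f$ and every $\epsilon>0$, we have $|f|\le\epsilon\|\nabla f\|$ on a neighborhood of $Z(f)$.*

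*Proof.* Otherwise a point of $Z(f)$ lies in the closure of $\{f^2>\epsilon^2\|\nabla f\|^2\}$. Take a curve $\gamma$ from this point by curve selection. The analytic function $g=f\circ\gamma$ vanishes at $0$, but not identically. For small $s>0$ we have $|g'|\le\|\gamma'\|\,\|\nabla f(\gamma)\|\le C|g|$. This is impossible, since $g'$ vanishes to lower order than $g$. □

To obtain an exponent, we form a penalized maximum $w(t)$ that tends to zero with $t$. We then show that it satisfies an algebraic equation of degree $D$, which forces $w(t)=O(t^{1/D})$.

**Proposition 2.3 (Effective gradient inequality).** *Let $f$ be a real polynomial on $\mathbb R^N$ of degree at most $d$, with $Z(f)$ nonempty and compact. Put $D=(2d-2)^N$ and $q=D/(D+1)$. Then, on a neighborhood of $Z(f)$,*
$$|f|^{1+q}\le C\|\nabla f\|^2 .$$

*Proof.* By Lemma 2.2, $Z(f)$ has a compact neighborhood $K$ on which $|f|\le\|\nabla f\|$. Let $m=2d-2$, and let $\xi_1,\dots,\xi_N$ be the coordinates of $\mathbb R^N$. For $0<t\le1$, define
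$$h_t=\frac ft-\frac{\|\nabla f\|^2}{t^2}-\frac t{m+1}\sum_{j=1}^N\xi_j^{m+1},\qquad w(t)=\max_Kh_t,$$
and choose a maximizer $\mathbf y_t\in K$. The last term of $h_t$ is $O(t)$ uniformly on $K$.

*Step 1: $w(t)\to0$ as $t\to0$.* Evaluating $h_t$ on $Z(f)$ gives $w(t)\ge-Ct$. Hence $\|\nabla f(\mathbf y_t)\|^2\le Ct$, and $f(\mathbf y_t)\to0$ by the choice of $K$. By compactness, $\operatorname{dist}(\mathbf y_t,Z(f))\to0$. Put $a=\|\nabla f(\mathbf y_t)\|/t$. For any $\epsilon>0$ and all small $t$, Lemma 2.2 now gives
$$-Ct\le w(t)\le\epsilon a-a^2+Ct\le\epsilon^2/4+Ct .$$

*Step 2: $w(t)$ is an eigenvalue of a $D\times D$ matrix.* For small $t$, the point $\mathbf y_t$ is interior to $K$. It therefore solves $\nabla h_t=\mathbf 0$, that is,
$$\xi_j^m=t^{-2}\,\partial_jf-t^{-3}\,\partial_j\|\nabla f\|^2,\qquad j=1,\dots,N.\tag{4}$$
The right-hand sides have degree less than $m$ in $\xi$. Let $\mathbf b$ be the vector of the $D=m^N$ monomials whose exponents are all less than $m$. In each entry of $h_t\mathbf b$, use (4) repeatedly to replace factors $\xi_j^m$. Each replacement turns a monomial into terms of lower total degree, so the process ends with a linear combination of the entries of $\mathbf b$. This yields a $D\times D$ matrix $M(t)$ with entries in $\mathbb R[t,t^{-1}]$ such that
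$$w(t)\,\mathbf b(\mathbf y_t)=M(t)\,\mathbf b(\mathbf y_t).$$
One entry of $\mathbf b$ is $1$, so $w(t)$ is an eigenvalue of $M(t)$.

*Step 3: the exponent.* Let $P(t,w)=t^\ell\det(wI-M(t))$, where $\ell\ge0$ is the least integer that makes $P$ a polynomial. Then $P(0,\cdot)$ is a nonzero polynomial of degree at most $D$, so $|w|^D\le C|P(0,w)|$ for $w$ near $0$. By Steps 1 and 2, for small $t$,
$$|w(t)|^D\le C\,\big|P(0,w(t))-P(t,w(t))\big|\le Ct .$$
Since $h_t\le w(t)$ on $K$, there is $t_0>0$ such that
$$f\le t^{-1}\|\nabla f\|^2+Ct^{1+1/D}\quad\text{on }K,\qquad 0<t\le t_0 .$$
At a point of $K$ where $f>0$, take $t=cf^q$. As $q(1+1/D)=1$, a small constant $c$, independent of the point, ensures that $t\le t_0$ and that the last term is at most $f/2$. Then $cf^{1+q}\le2\|\nabla f\|^2$. Applying the same argument to $-f$ completes the proof. □

**Remark 2.4.** Adding a sum of high powers to turn critical values into eigenvalues is a known device in polynomial optimization. See Hanzon and Jibetean [7], and Jeronimo and Perrucci [11], who also clear denominators and set $t=0$. What we add is its application to the penalized maximum $w(t)$. The effective gradient inequalities of [3, 13] come instead from bounding the degree of an algebraic set containing the points where $\|\nabla f\|$ is smallest on a level set. They do not assume that $Z(f)$ is compact, but by (3) this assumption costs nothing here.

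## 3. Sublinear convergence rate

### 3.1. The higher order power method

**Algorithm 3.1 (HOPM).** *Given $\mathcal A\ne0$, choose $\mathbf x^{(0)}\in\mathbb S$ with $G(\mathbf x^{(0)})\neq0$. For $k=0,1,\dots$ and $i=1,\dots,d$, compute*
$$\lambda_{k,i}=\|\nabla_iG(\mathbf x^{(k,i-1)})\|,\qquad \mathbf x_i^{(k+1)}=\nabla_iG(\mathbf x^{(k,i-1)})/\lambda_{k,i},\tag{5}$$
*where $\mathbf x^{(k,i)}=(\mathbf x_1^{(k+1)},\dots,\mathbf x_i^{(k+1)},\mathbf x_{i+1}^{(k)},\dots,\mathbf x_d^{(k)})$.*

The next two estimates are standard for this method (cf. [9, 15]).

### 3.2. Sufficient decrease

By (1) and the Cauchy–Schwarz inequality, $G(\mathbf x^{(k,i)})=\lambda_{k,i}\ge|G(\mathbf x^{(k,i-1)})|$. Thus the $\lambda_{k,i}$, in the order computed, are nondecreasing and at least $|G(\mathbf x^{(0)})|$. In particular, (5) is well defined. Being bounded, they have a limit $\sigma^*>0$. Set
$$f=f_{\sigma^*},\qquad \beta_k=f(\mathbf x^{(k)})=\sigma^*-G(\mathbf x^{(k)}),\qquad s_k=\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|,$$
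so that $\beta_k$ decreases to $0$. The update (5) raises $G$ by
$$\lambda_{k,i}\big(1-\langle\mathbf x_i^{(k+1)},\mathbf x_i^{(k)}\rangle\big)=\tfrac12\lambda_{k,i}\|\mathbf x_i^{(k+1)}-\mathbf x_i^{(k)}\|^2 .$$
Summing over $i$ gives
$$s_k^2\le C(\beta_k-\beta_{k+1}).\tag{6}$$

### 3.3. Relative error

By (2) and (5),
$$\nabla_if(\mathbf x^{(k)})=\sigma^*\big(\mathbf x_i^{(k)}-\mathbf x_i^{(k+1)}\big)+(\sigma^*-\lambda_{k,i})\,\mathbf x_i^{(k+1)}+\nabla_iG(\mathbf x^{(k,i-1)})-\nabla_iG(\mathbf x^{(k)}).$$
Here $0\le\sigma^*-\lambda_{k,i}\le\beta_k$, and $\nabla G$ is Lipschitz on $\mathbb S$. So $\|\nabla f(\mathbf x^{(k)})\|\le C(s_k+\beta_k)$, and (6) yields
$$\|\nabla f(\mathbf x^{(k)})\|^2\le C(\beta_k-\beta_{k+1})+C\beta_k^2.\tag{7}$$
If $0\le q<1$, then $\beta_k^{1-q}\to0$, and the last term can be absorbed. Thus, with both inequalities understood for all large $k$,
$$\beta_k^{1+q}\le C\|\nabla f(\mathbf x^{(k)})\|^2\quad\Longrightarrow\quad\beta_k-\beta_{k+1}\ge c\,\beta_k^{1+q}.\tag{8}$$

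### 3.4. The rate

**Theorem 3.2 (Sublinear convergence).** *Let $\{\mathbf x^{(k)}\}$ be any sequence produced by Algorithm 3.1, and let $D=(2d-2)^N$. Then:*

(1) *$0\le\sigma^*-G(\mathbf x^{(k)})\le Ck^{-1-1/D}$ for all $k\ge1$.*

(2) *The iterates converge to a singular vector tuple $\mathbf x^*$ with singular value $\sigma^*>0$, and $\|\mathbf x^{(k)}-\mathbf x^*\|\le Ck^{-1/(2D)}$ for all $k\ge1$.*

**Remark 3.3.** For $p=d(3d-3)^N$ we have $p-2\ge3D-2>2D$. Hence $1+\frac1D>\frac p{p-2}$ and $\frac1{2D}>\frac1{p-2}$, so both rates improve on [9, Theorem 3.2].

*Proof.* [Proof of (1)] We may assume that every $\beta_k$ is positive, since otherwise $\beta_k$ is eventually zero. By (7) and $\beta_k\to0$, every accumulation point of the bounded sequence $\{\mathbf x^{(k)}\}$ lies in $Z(f)$. This set is compact by (3). The iterates therefore eventually stay in the neighborhood given by Proposition 2.3, and (8) applies with $q=D/(D+1)$. By convexity of $\beta\mapsto\beta^{-q}$, for large $k$,
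$$\beta_{k+1}^{-q}-\beta_k^{-q}\ge q\,\beta_k^{-1-q}(\beta_k-\beta_{k+1})\ge qc .$$
Summing gives $\beta_k\le Ck^{-1/q}=Ck^{-1-1/D}$.

[Proof of (2)] We pass from values to length by the Cauchy–Schwarz inequality, as is customary for gradient flows (cf. [2]). By (6) and statement (1),
$$\sum_{j=k}^{2k-1}s_j\le\Big(k\sum_{j\ge k}s_j^2\Big)^{1/2}\le C(k\beta_k)^{1/2}\le Ck^{-1/(2D)}.$$
Adding these bounds for $k,2k,4k,\dots$ gives $\sum_{j\ge k}s_j\le Ck^{-1/(2D)}$. So the iterates converge at the stated rate. Their limit lies in $\mathbb S\cap Z(f)$, and by (2) it is a singular vector tuple with singular value $\sigma^*$. □

## 4. Nondegenerate tuples and linear convergence

Nondegeneracy can be tested on the ordinary Hessian of $f_\sigma$. This is a variant of the Jacobian criterion in [9, Proposition 6.2]. Here and in Section 6 we use the following fact: for $\mathbf e\in\{-1,1\}^d$,
$$2I-\mathbf e\mathbf e^{\mathsf T}\text{ has eigenvalues }2\text{ and }2-d,\text{ and so is nonsingular.}\tag{9}$$

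**Lemma 4.1.** *A singular vector tuple $\mathbf x$ with singular value $\sigma\ne0$ is nondegenerate if and only if $H=\nabla^2f_\sigma(\mathbf x)$ is nonsingular.*

*Proof.* We have $G=\sigma-f_\sigma$ on $\mathbb S$ and $\nabla f_\sigma(\mathbf x)=\mathbf 0$. So the Hessian of $G|_{\mathbb S}$ is the restriction of the quadratic form $-H$ to the tangent space $T$.

The normal space $T^\perp$ consists of the vectors $\mathbf v=(a_1\mathbf x_1,\dots,a_d\mathbf x_d)$. By multilinearity,
$$\nabla_if_\sigma(\mathbf x+s\mathbf v)=\sigma\Big(1+sa_i-\prod_{l\ne i}(1+sa_l)\Big)\mathbf x_i .$$
Differentiating at $s=0$ shows that $H$ preserves $T^\perp$ and acts on $(a_1,\dots,a_d)$ by $\sigma(2I-\mathbf e\mathbf e^{\mathsf T})$, where $\mathbf e=(1,\dots,1)^{\mathsf T}$. This action is nonsingular by (9). Being symmetric, $H$ also preserves $T$. Hence $H$ is nonsingular exactly when its restriction to $T$ is. □

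**Theorem 4.2 (Linear convergence under nondegeneracy).** *If the limit $\mathbf x^*$ in Theorem 3.2 is nondegenerate, then $\|\mathbf x^{(k)}-\mathbf x^*\|\le Cr^k$ for some $r\in(0,1)$ and all $k$.*

*Proof.* We have $\mathbf x^*\in Z(f)$, and $\nabla^2f(\mathbf x^*)$ is nonsingular by Lemma 4.1. For $\mathbf x$ near $\mathbf x^*$, Taylor's formula gives
$$|f(\mathbf x)|\le C\|\mathbf x-\mathbf x^*\|^2,\qquad\|\nabla f(\mathbf x)\|\ge c\|\mathbf x-\mathbf x^*\|.$$
So (8) applies with $q=0$, and $\beta_k\le Cr^{2k}$ for some $r\in(0,1)$. By (6), $s_k\le Cr^k$. Therefore $\|\mathbf x^{(k)}-\mathbf x^*\|\le\sum_{j\ge k}s_j\le Cr^k$. □

## 5. Linear convergence for almost all tensors

We apply the standard parametric transversality argument [6] on $\mathbb S$ itself. It requires only that $\tau$ be an immersion, so the image of $\tau$ need not be studied.

**Theorem 5.1 (Generic nondegeneracy).** *Outside a set of Lebesgue measure zero in $V=\mathbb R^{n_1}\otimes\cdots\otimes\mathbb R^{n_d}$, a tensor has only nondegenerate singular vector tuples.*

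*Proof.* The derivative of $\tau$ at $\mathbf x\in\mathbb S$ along a tangent vector $\mathbf v$ is $\sum_i\mathbf x_1\otimes\cdots\otimes\mathbf v_i\otimes\cdots\otimes\mathbf x_d$. The summands are orthogonal because $\mathbf v_i\perp\mathbf x_i$, so the sum has norm $\|\mathbf v\|$. Thus $\tau|_{\mathbb S}$ is an immersion.

Finitely many local parametrizations $\varphi:U\to\mathbb S$ cover $\mathbb S$, so it suffices to treat one. Let $J(\mathbf u)$ be the Jacobian of $\tau\circ\varphi$. Its transpose is surjective. The function $\mathbf u\mapsto\langle\mathcal A,\tau(\varphi(\mathbf u))\rangle$ has gradient $\Phi(\mathcal A,\mathbf u)=J(\mathbf u)^{\mathsf T}\mathcal A$. If $H$ denotes its Hessian, the derivative of $\Phi$ is the surjective map
$$(\mathcal B,\mathbf w)\mapsto J^{\mathsf T}\mathcal B+H\mathbf w .$$
Hence $W=\Phi^{-1}(\mathbf 0)\subset V\times U$ is a manifold, and its tangent space is the kernel of this map.

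By Sard's theorem, almost every $\mathcal A$ is a regular value of the projection $W\to V$. Take such an $\mathcal A$ and any $(\mathcal A,\mathbf u)\in W$. Regularity means that for each $\mathcal B\in V$ there is $\mathbf w$ with $H\mathbf w=-J^{\mathsf T}\mathcal B$. So the square matrix $H$ is surjective, and $\varphi(\mathbf u)$ is nondegenerate. □

Theorems 4.2 and 5.1 give the following.

**Corollary 5.2.** *For almost every tensor, Algorithm 3.1 converges R-linearly from every admissible starting point.*

## 6. Orthogonally decomposable tensors

A nonzero tensor is *orthogonally decomposable* if
$$\mathcal A=\sum_{j=1}^R\mu_j\,\mathbf a_{1,j}\otimes\cdots\otimes\mathbf a_{d,j},$$
where all $\mu_j>0$ and, for each $i$, the vectors $\mathbf a_{i,1},\dots,\mathbf a_{i,R}$ are orthonormal. For such tensors the variables of $f_\sigma$ separate.

**Proposition 6.1.** *If $\mathcal A$ is orthogonally decomposable, then each singular vector tuple with singular value $\sigma\neq0$ is nondegenerate.*

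*Proof.* Extend each orthonormal family to an orthonormal basis, and use the coordinates $\xi_{ij}=\langle\mathbf x_i,\mathbf a_{i,j}\rangle$. Up to an additive constant,
$$f_\sigma=\sum_{j\le R}\Big(\frac\sigma2\sum_{i=1}^d\xi_{ij}^2-\mu_j\prod_{i=1}^d\xi_{ij}\Big)+\frac\sigma2\sum_{i=1}^d\sum_{j>R}\xi_{ij}^2 .$$
The Hessian is thus block diagonal. It has one $d\times d$ block for each $j\le R$, and equals $\sigma I$ on the remaining coordinates.

Fix $j\le R$. Multiplying the equation $\partial f_\sigma/\partial\xi_{ij}=0$ by $\xi_{ij}$ gives
$$\sigma\xi_{ij}^2=\mu_j\,\xi_{1j}\cdots\xi_{dj},\qquad i=1,\dots,d.\tag{10}$$
Hence $\xi_{ij}=e_i\rho_j$ for some $\rho_j\ge0$ and $\mathbf e\in\{-1,1\}^d$. If $\rho_j=0$, the $j$-th block is $\sigma I$, since $d\ge3$. If $\rho_j>0$, its diagonal entries are $\sigma$, and by (10) its $(i,l)$ entry for $i\ne l$ is
$$-\mu_j\,\xi_{1j}\cdots\xi_{dj}/(\xi_{ij}\xi_{lj})=-\sigma e_ie_l .$$
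The block is then $\sigma(2I-\mathbf e\mathbf e^{\mathsf T})$. By (9) all blocks are nonsingular, and Lemma 4.1 applies. □

**Remark 6.2.** The list of singular vector tuples in [9, 14] was not needed, but it also follows. For $\sigma>0$, the equation $\nabla f_\sigma=\mathbf 0$ holds exactly when the coordinates vanish for $j$ outside some set $\Lambda\subseteq\{1,\dots,R\}$, and
$$|\xi_{ij}|=(\sigma/\mu_j)^{1/(d-2)},\qquad \xi_{1j}\cdots\xi_{dj}>0\qquad\text{for all } i \text{ and all } j\in\Lambda.$$
Such a point lies in $\mathbb S$ exactly when $\Lambda\ne\emptyset$ and $\sigma=\big(\sum_{j\in\Lambda}\mu_j^{-2/(d-2)}\big)^{-(d-2)/2}$. Each $j\in\Lambda$ allows $2^{d-1}$ sign patterns. Up to changing the signs of an even number of the $\mathbf x_i$, there are therefore $\big((1+2^{d-1})^R-1\big)/2^{d-1}$ tuples with positive singular value.

Since the limit of HOPM has singular value $\sigma^*>0$, Theorem 4.2 and Proposition 6.1 give the last result.

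**Corollary 6.3.** *For every nonzero orthogonally decomposable tensor of order $d\ge3$, Algorithm 3.1 converges R-linearly from every admissible starting point.*
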